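\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}

\title{Reversible spectral sparsification and fast low-energy simulation\\ of stoquastic and diagonally dominant Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Let $H$ be an explicitly listed $n\times n$ Hermitian matrix with at most $m\ge n$ non-zero entries. We show that $\tO(m)$ classical arithmetic operations produce a table with the following property. Given quantum random access to the table, states of energy at most $E$ can be evolved under $H$ for time $t$ at cost $\tO(1+tE)$. Energy is measured from the ground energy if $H$ is stoquastic, and from zero if $H$ is diagonally dominant, with complex entries allowed. The norm of $H$ and the inverse error enter only through polylogarithmic factors, whereas the optimal black-box cost scales as $t\sqrt{E\norm H}$. The result extends to $N$ particles with an interaction that is block-encoded at scale $E$, at $N$ times the cost. It rests on a quantum counterpart of the nearly linear time Laplacian solvers: after preprocessing, the projection onto the electrical flows of any weighted graph, and the inverse of any positive definite matrix in either class, can be block-encoded at cost polylogarithmic in the size and the condition number. The main tool is a spectral sparsifier whose discarded rows can be restored coherently. Finally, for graph Laplacians given by sorted adjacency lists, we trade quantum preprocessing time $\tO(m/q)$ against a factor $q\le\sqrt{m/n}$ in the cost of simulation.
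\end{abstract}

\section{Introduction}

Spectral sparsification is the basis of the nearly linear time algorithms for Laplacian systems \cite{ST11,SS,ST14}. Subramanian and Herbert \cite{SH} proposed that it could serve quantum algorithms too: one processes a Hamiltonian classically, once, and then reuses the result in many runs of Hamiltonian simulation, phase estimation or linear algebra. They replace the Hamiltonian by a sparsifier, and assume that it is real, that each of its rows is sampled often enough, and that it commutes with the sparsifier. Even under these assumptions, the sparsifier must become more accurate as $t\norm H$ grows, and the quantum cost remains proportional to $t\norm H$.

In the classical theory, however, reducing the number of edges is only a means to an end. A \emph{chain} of sparsifiers makes the running time almost independent of the condition number. Quantum algorithms have had no such guarantee on general graphs. The best sparse simulation algorithms scale with a norm of the Hamiltonian \cite{LW,BRSL1}. For positive semidefinite $H$ with a block-encoded square-root factor, states of energy at most $E$ can be evolved with about $t\sqrt{E\norm H}$ queries \cite{LC,ZS}. Zlokapa and Somma \cite{ZS} point out that $tE$ would be the natural cost, and prove that black-box access cannot achieve it. Quantum algorithms for electrical flows likewise pay polynomially for an inverse spectral gap or a random walk time \cite{Wang,ARZ}.

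A classical preconditioner does not help directly. If it is block-encoded separately from the matrix, the two normalisations multiply and the condition number returns \cite{DP,LS}. This obstacle has been overcome for structured problems, using the Fourier transform on periodic grids \cite{TAWL,Suresh} or a multilevel basis on Cartesian grids \cite{DP}. These methods depend on the geometry and on the contrast of the coefficients. At the other extreme, the recent solution of the unitary synthesis problem \cite{OAI} implements any $n\times n$ unitary with polylogarithmically many queries to a suitable oracle. The construction of \cite{BRSL2} finds that oracle with $\tO(n^3)$ classical work for each target unitary, and evaluates it in comparable time.

In this paper we obtain polylogarithmic dependence on the norm and the condition number for every weighted graph, using nearly linear preprocessing and memory. Our sparsifiers act only as preconditioners. Their error never enters the simulated Hamiltonian, and none of the three assumptions of \cite{SH} is needed. The idea is to work with the factor $B$ in $H=B^\dagger B$, and to require of each sparsifier $\tilde B$ an \emph{exact} identity $B=T\tilde B$, where $T$ has norm close to one and is cheap to implement. We combine such sparsifiers with the squaring chain of Peng and Spielman \cite{PS}, which was extended to complex weights in \cite{KLPSS}. Every operator in the resulting circuit has bounded norm, and the costs of the levels add. The use of expanders to sparsify comes from \cite{ST11}. The nearest precedent for $T$ is the flow sparsifier of Kelner, Lee, Orecchia and Sidford \cite{KLOS}, which also uses expanders, and which carries a classical routing map of polylogarithmic congestion.

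Section~\ref{setup} fixes the model and states the main theorems. Section~\ref{chain} constructs the sparsifiers and the chain, and Section~\ref{sim} applies them to linear systems and Hamiltonian simulation. Section~\ref{dense} treats preprocessing in sublinear time, and Section~\ref{disc} discusses limitations and open problems.

\subsection*{Contributions}

The quantum costs below assume quantum random access to a classical table.
\begin{enumerate}
\item We construct, in nearly linear time, spectral sparsifiers of positive definite diagonally dominant matrices that a quantum computer can undo at polylogarithmic cost (Proposition~\ref{rev}).
\item We use them to block-encode the projection onto electrical flows, and the inverses of positive definite stoquastic or diagonally dominant matrices, at cost polylogarithmic in the size and condition number (Theorems~\ref{proj} and~\ref{inv}). Linear preprocessing is necessary in the worst case (Proposition~\ref{lower}).
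\item We simulate states of energy at most $E$ of stoquastic or diagonally dominant Hamiltonians at cost $\tO(1+tE)$ per particle, allowing an interaction block-encoded at scale $E$ (Theorem~\ref{main}).
\item For graph Laplacians with sorted adjacency lists, we reduce the total cost for one particle, \emph{including} preprocessing, to $\tO(\sqrt{m(n+tE)}+tE)$, still with polylogarithmic dependence on the error (Theorem~\ref{trade}).
\end{enumerate}

\section{Setup and problem statement}
\label{setup}

Classical time counts exact arithmetic operations, including square roots and random draws. Preprocessing outputs a \emph{table} of bits. The \emph{cost} of a quantum circuit is the number of one- and two-qubit gates and of lookups $\ket i\ket z\mapsto\ket i\ket{z\oplus\mathrm{table}_i}$; this is the memory model of \cite{AdW}. The notation $\tO$ hides powers of the logarithms of $m$, $1/\epsilon$ and the parameters $\kappa$, $\Gamma$ below. Preprocessing succeeds with probability at least $0.99$, and a successful table can be reused indefinitely. By adding decoupled sites, we may assume that $n$ exceeds any fixed power of those logarithms. We can then take a union bound over $\tO(1)$ subroutines that each fail with probability $n^{-\Omega(1)}$.

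A unitary is an \emph{$\alpha$-encoding} of a matrix $A$ with error $\epsilon$ if its block with all ancillas in state $\ket0$ is within $\epsilon$ of $A/\alpha$ in operator norm. Rectangular matrices are padded with zeros. We say that $A$ has a \emph{cheap} $\alpha$-encoding if, for any $\epsilon$, the preprocessing can supply one of cost $\tO(1)$.

A \emph{graph factor} is a complex matrix in which each row has at most two non-zero entries, of equal modulus if there are two. A Hermitian $H$ is \emph{diagonally dominant} if $H_{uu}\ge\sum_{v\ne u}|H_{uv}|$ for all $u$. Such a matrix equals $B^\dagger B$ for a graph factor $B$. Indeed, take a row $x\mapsto |H_{uv}|^{1/2}(x_u+x_vH_{uv}/|H_{uv}|)$ for each non-zero entry with $u<v$, and a one-entry row for each excess on the diagonal. We write $\Pi(B)$ for the orthogonal projector onto the range of $B$.

\begin{thm}
\label{proj}
Let $B\ne0$ be a graph factor with at most $m$ rows and columns. Let $\kappa$ be a given upper bound on the ratio of the largest to the smallest non-zero eigenvalue of $B^\dagger B$. In time $\tO(m)$ one can compute a table of $\tO(m)$ bits that gives a $1$-encoding of $\Pi(B)$ with error $\epsilon$ at cost $\poly\log(m\kappa/\epsilon)$.
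\end{thm}

If $B$ is the weighted incidence matrix of a graph, one may take $\kappa=\poly(n)\,w_{\max}/w_{\min}$. In the coordinates $f_e/\sqrt{w_e}$, the projector then sends any flow $f$ to the electrical flow with the same demands.

For any Hermitian $H$, define $M$ by $M_{uu}=H_{uu}$ and $M_{uv}=-|H_{uv}|$ for $u\neq v$, and put
\[
e_0(H)=\lambda_{\min}(M).
\]
Since $x^\dagger Hx\ge|x|^TM|x|$, this is a lower bound on the spectrum of $H$. It is the ground energy when $H$ is \emph{stoquastic}, that is, when $H=M$. It is non-negative when $H$ is diagonally dominant. From now on $H$ is $n\times n$, with at most $m\ge n$ non-zero entries.

\begin{thm}
\label{inv}
Suppose that $e_0(H)\ge0$, and that $\lambda>0$ with $H\succeq\lambda I$ is given. Put $\kappa=\norm H/\lambda$. In time $\tO(m)$ one can compute a table that gives an $O(1/\lambda)$-encoding of $H^{-1}$ with error $\epsilon$ at cost $\poly\log(m\kappa/\epsilon)$.
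\end{thm}

\begin{thm}
\label{main}
Given any Hermitian $H$ and $\Gamma\ge2$, one can compute in time $\tO(m)$ a table with the following property. Let $N$ be a positive integer and $t,E,\epsilon>0$, with $N,\ t\norm H,\ tE,\ 1/\epsilon\le\Gamma$. Let $V$ be a Hermitian operator on $(\C^n)^{\otimes N}$ supplied by an exact $E$-encoding, and put
\[
\mathcal H=\sum_{j=1}^N H^{(j)}+V,
\]
where $H^{(j)}$ acts on the $j$th factor. Then $e^{-it\mathcal H}$ can be implemented to error $\epsilon$ on the span of the eigenvectors of $\mathcal H$ with eigenvalue at most $Ne_0(H)+E$. The circuit has cost $\tO(N(1+tE))$ and makes $\tO(1+tE)$ calls to the encoding of $V$.
\end{thm}

The single-particle statement is the case $N=1$, $V=0$. The number of calls to $V$ is optimal up to logarithms, because the case $H=0$ is subject to the no-fast-forwarding theorem \cite{BACS}.

\paragraph{Quantum tools.} We use the following results of Gily\'en, Su, Low and Wiebe \cite{GSLW}. Suppose that $A$ has an $\alpha$-encoding.
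\begin{enumerate}[label=(Q\arabic*)]
\item\label{Q1} Encodings can be multiplied, tensored, adjointed and linearly combined, and their costs add. Normalisations multiply in a product, and $\sum_jc_jA_j$ has normalisation $\sum_j|c_j|\alpha_j$.
\item\label{Q2} If $\norm A\le\beta\le\alpha$ and $0<\delta<1/2$, then $\tO(\alpha/\beta\delta)$ calls give a $\beta/(1-\delta)$-encoding of $A$.
\item\label{Q3} If the non-zero singular values of $A$ are at least $\gamma$, then $\tO(\alpha/\gamma)$ calls give a $2/\gamma$-encoding of the pseudoinverse $A^+$, or a $1$-encoding of the polar factor $A\,((A^\dagger A)^{+})^{1/2}$.
\item\label{Q4} If $A$ is Hermitian and $p$ is a real, even or odd polynomial of degree $d$ with $|p|\le1$ on $[-1,1]$, then $O(d)$ calls give a $1$-encoding of $p(A/\alpha)$.
\end{enumerate}
Call $f:[-1,1]\to\C$ \emph{regular} if $|f^{(k)}|\le c^{k+1}(k!)^2$ for all $k$, with $c$ an absolute constant. This Gevrey class contains smooth cutoffs and is closed under products and exponentials. By Jackson's theorem, a regular $f$ is within $\epsilon$ of a polynomial of degree $O(\log^2(1/\epsilon))$. So if $|f|\le1$, then \ref{Q4} gives a $4$-encoding of $f(A/\alpha)$ with $\tO(1)$ calls, and a $1$-encoding if $f$ is also real and even.

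A transformation of degree $d$ turns an input error $\epsilon$ into $O(d\sqrt\epsilon)$ \cite{GSLW}. We nest \ref{Q2}--\ref{Q4} only to a bounded depth. It therefore suffices to run every subroutine with an error that is inverse polynomial in the parameters, and we do not track these errors further. The rotation angles for degree $d$ can be computed in time $\tO(d^3)$ \cite{Haah}.

\paragraph{Expanders.} We use the following theorem of Saranurak and Wang \cite[Theorem 1.2]{SW}. Given an unweighted graph with $r$ edges and $\phi>0$, one can find in time $O(r\phi^{-1}\log^4r)$, with high probability, a vertex partition that cuts $O(\phi r\log^3r)$ edges and whose parts induce graphs of conductance at least $\phi$. The conductance bound holds even with volumes measured in the whole graph. By Cheeger's inequality, conductance $\phi$ gives the normalised Laplacian a spectral gap of at least $\phi^2/2$.

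\section{Relating sparsification to the projection onto electrical flows}
\label{chain}

We prove Theorem~\ref{proj} in four steps. We first show that row sampling can be undone for well-conditioned matrices. We then make complex-weighted expanders well conditioned, and deduce that any graph factor of full column rank can be sparsified reversibly. Finally we alternate sparsification with squaring. Throughout, $0<\delta\le1/30$ and $1/\delta=\tO(1)$.

\subsection{Row sampling can be undone for well-conditioned matrices}

Call a matrix \emph{simple} if it has at most three non-zero entries per row and its columns have norm at most one. Direct sums of simple matrices are simple.

\begin{lemma}
\label{simple}
An explicitly listed simple matrix $A$ has a cheap $\sqrt3$-encoding. The table has size nearly linear in the number of rows and columns, and is computed in nearly linear time.
\end{lemma}
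\begin{proof}
Give each non-zero entry $A_{eu}$ its own slot $(e,j)$ with $j\in\{1,2,3\}$. Map $\ket u$ to $\sum_eA_{eu}\ket{e,j}$, completed to a unit vector on a rejected slot private to $u$. To do so, prepare this state controlled on $u$ from a stored tree of rotation angles \cite{GR}, and then erase $u$ by a lookup, since the slot determines it. Projecting $j$ onto the uniform superposition leaves $A/\sqrt3$.
\end{proof}

\begin{lemma}
\label{sample}
Let $F$ be simple, with $k$ columns and non-zero singular values at least $\gamma$. Sample $O(k(\gamma\delta)^{-2}\log(k/p))$ rows independently, with probabilities proportional to their squared norms. With probability at least $1-p$, the suitably rescaled sampling matrix $\Sigma$ satisfies
\begin{equation}
\label{embed}
(1-\delta)\norm y^2\le\norm{\Sigma y}^2\le\norm y^2\qquad\text{for all $y$ in the range of $F$.}
\end{equation}
In that case $\Sigma F$ is simple, has the same kernel as $F$, and has non-zero singular values at least $\gamma\sqrt{1-\delta}$. Moreover $T=F(\Sigma F)^+$ satisfies $T\Sigma F=F$ and $\norm T^2\le(1-\delta)^{-1}$.
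\end{lemma}
\begin{proof}
The leverage score of row $e$ is at most $\norm{F_e}^2/\gamma^2$, which is at most $k/\gamma^2$ times its sampling probability. As in \cite{SS}, the matrix Chernoff bound \cite{Tropp} shows that the unbiased estimate preserves all squared norms in the range to within $1\pm\delta/2$. Rescaling gives \eqref{embed}, and the claims about $\Sigma F$ follow. Since $(\Sigma F)^+\Sigma F$ projects onto $(\ker F)^\perp$, we have $T\Sigma F=F$. Lastly, if $x=(\Sigma F)^+z$, then $(1-\delta)\norm{Fx}^2\le\norm{\Sigma Fx}^2\le\norm z^2$.
\end{proof}

\subsection{One extra column makes an expander well conditioned}

With complex phases, an expander can have an arbitrarily small non-zero eigenvalue. It has only one such eigenvalue, however, and we can correct for it explicitly. A two-entry row of a graph factor defines an edge, whose \emph{weight} is the squared modulus of either entry.

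\begin{lemma}
\label{piece}
Let $B$ be a graph factor with $k$ columns and $r$ rows, all with two entries. Suppose that the normalised Laplacian of the associated weighted graph has spectral gap at least $\lambda$, where $0<\lambda\le1$. Let $D=\diag(B^\dagger B)$ and $0<\eta\le1$, and form $B^\circ$ by appending the rows of $\eta D^{1/2}$ to $B$. In time $O(r\lambda^{-1}\log(2k/\eta\lambda p))$ one can find, with probability at least $1-p$, a simple matrix $F$ with $k+1$ columns, the same range as $B^\circ$, and non-zero singular values at least $\sqrt\lambda/6$.
\end{lemma}
\begin{proof}
Let $\nu$ be the second smallest eigenvalue of $D^{-1/2}B^\dagger BD^{-1/2}$. We claim that $\nu\ge\lambda/9$. Let $\pi_u=D_{uu}/\operatorname{tr}D$. Choose $f,f'$ orthonormal in $L^2(\pi)$ such that $x^\dagger B^\dagger Bx\le\nu\,x^\dagger Dx$ on their span. A row $e$ of weight $w_e$ on $\{u,v\}$ satisfies $|(Bx)_e|\ge\sqrt{w_e}\,\big||x_u|-|x_v|\big|$. Hence every unit vector $x$ in the span satisfies
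\[
\nu\ \ge\ \lambda\operatorname{Var}_\pi|x|\ =\ \lambda\big(1-(\mathbb E_\pi|x|)^2\big).
\]
Take $x=af+bf'$ with $(a,b)$ uniform on the unit sphere of $\C^2$. As $|a|^2$ is uniform on $[0,1]$, unitary invariance shows that the average of $|x_u|$ is $\frac23(|f_u|^2+|f'_u|^2)^{1/2}$. By Jensen's inequality, the average of $\mathbb E_\pi|x|$ is at most $\frac23\sqrt2$. So some $x$ has $(\mathbb E_\pi|x|)^2\le8/9$, which proves the claim.

The matrix $X=B^\circ D^{-1/2}/\sqrt{1+\eta^2}$ has unit columns. With $g=\lambda/18$, the eigenvalues $\mu_1\le\dots\le\mu_k$ of $X^\dagger X$ satisfy $\mu_1\ge\eta^2/2$, $\mu_2\ge g$ and $\mu_k\le2$. Draw $v$ uniformly from $[-1,1]^k$. Let $y$ be the unit vector along $X(I-X^\dagger X/2)^hv$, with $h$ chosen below, and put $F=[\,X\ \ y\,]$. Then $F$ is simple, has the required range, and $FF^\dagger=XX^\dagger+yy^\dagger$. If $\mu_1\ge g/2$, we are done.

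Otherwise, let $u_1$ and $v_1$ be the left and right singular vectors for $\mu_1$. Some coordinate of $v_1$ has modulus at least $k^{-1/2}$. Conditioning on the other coordinates of $v$ shows that $|v_1^\dagger v|\ge p/\sqrt k$ with probability at least $1-p$. The angle $\theta$ between the lines through $y$ and $u_1$ then satisfies
\[
\tan\theta\le\frac{2k}{\eta p}\left(\frac{1-g/2}{1-g/4}\right)^h\le\frac g2
\]
for a suitable $h=O(g^{-1}\log(2k/\eta gp))$. Now $XX^\dagger+u_1u_1^\dagger\succeq g\,\Pi(X)$ and $\norm{yy^\dagger-u_1u_1^\dagger}=\sin\theta$. All these operators are supported on the range of $X$, so $FF^\dagger\succeq\frac g2\Pi(X)$.
\end{proof}

\subsection{Sparsification can be made reversible}

\begin{proposition}
\label{rev}
Let $B$ be an $r\times n$ graph factor with $\mu I\preceq B^\dagger B\preceq I$, and let $\tO$ also hide powers of $\log(r/\mu)$. In time $\tO(r)$ one can find a graph factor $\tilde B$ with $\tO(n)$ rows, and a cheap $\tO(1)$-encoding of a matrix $T$, such that
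\[
T\tilde B=B,\qquad\norm T\le(1-\delta)^{-1},\qquad\tilde B^\dagger\tilde B\preceq B^\dagger B.
\]
\end{proposition}

In particular $\tilde B^\dagger\tilde B\succeq(1-\delta)^2B^\dagger B$, so $\tilde B$ is a spectral sparsifier in the usual sense.

\begin{proof}
Discard zero rows. Replace each two-entry row $ax_u+bx_v$ of weight less than $\delta\mu/4r$ by the two rows $\sqrt2ax_u$ and $\sqrt2bx_v$. This adds to $B^\dagger B$ a positive semidefinite matrix of norm at most $\delta\mu/2$.

Next we divide the rows into \emph{pieces}. The one-entry rows in a given column form one piece. For the other rows, give each pair $\{u,v\}$ the total weight of the rows supported on it. The non-zero totals lie in $[\delta\mu/4r,1]$, so they fall into $\tO(1)$ classes, in each of which they agree to within a factor of two. Regard a class as an unweighted graph, and apply the expander decomposition with $\phi=\Theta(\log^{-3}r)$ small enough that at most half of the pairs are cut. The rows on the pairs inside a part form a piece. Repeat on the cut pairs until at most $n$ remain, and let each remaining pair form its own piece.

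Each piece of two-entry rows has weighted conductance at least $\phi/2$, and hence gap at least $\phi^2/8$. The numbers of vertices in the pieces sum to $\tO(n)$. Append to each such piece the rows described in Lemma~\ref{piece}, with $\eta^2=\delta\mu/2$. The degree matrices of the pieces sum to at most $\diag(B^\dagger B)\preceq I$. So the resulting graph factor $\hat B$ satisfies
\[
\hat B^\dagger\hat B\preceq B^\dagger B+\delta\mu I\preceq(1+\delta)B^\dagger B.
\]
Also $B=J\hat B$, where $J$ drops the appended rows and recombines each split row with coefficients $1/\sqrt2$. The non-zero rows of $J$ are orthonormal, so $J$ is simple and $\norm J\le1$.

For a piece of two-entry rows, let $F_j$ be given by Lemma~\ref{piece}. For a piece of one-entry rows, let $F_j$ be its single column, normalised. Apply Lemma~\ref{sample} to every $F_j$, with a failure probability small enough for a union bound, to obtain $\Sigma_j$. Put $F=\bigoplus_jF_j$, $\Sigma=\bigoplus_j\Sigma_j$, and
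\[
\tilde B=(1-\delta)^{1/2}\,\Sigma\hat B,\qquad T=(1-\delta)^{-1/2}JF(\Sigma F)^+.
\]
The rows of $\tilde B$ are $\tO(n)$ rescaled rows of $\hat B$. Every column of $\hat B$ lies in the range of $F$. Therefore $T\tilde B=J\hat B=B$, and $\tilde B^\dagger\tilde B\preceq(1-\delta)(1+\delta)B^\dagger B\preceq B^\dagger B$. The bound on $\norm T$ comes from Lemma~\ref{sample}. Finally, $J$, $F$ and $\Sigma F$ are simple, and the non-zero singular values of $\Sigma F$ are $\Omega(\phi)$. Lemma~\ref{simple}, \ref{Q3} and \ref{Q1} give the encoding of $T$.
\end{proof}

\subsection{Squaring: from sparsifiers to the projector}

Replacing $H$ by $2H-H^2=I-(I-H)^2$ nearly doubles its small eigenvalues \cite{PS}. The next lemma performs this step on the factor, using the arc space of a quantum walk \cite{Childs}.

\begin{lemma}
\label{square}
Let $B$ be as in Proposition~\ref{rev}, and put $H=B^\dagger B$. In time $\tO(r)$ one can find a graph factor $B_*$ with $\tO(n)$ rows, and a cheap $(1-\delta)^{-5/2}$-encoding of a matrix $W$, such that
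\begin{equation}
\label{step}
WB_*=\tfrac1{\sqrt2}B(2I-H),\qquad(1-\delta)^3(2H-H^2)\preceq B_*^\dagger B_*\preceq2H-H^2.
\end{equation}
\end{lemma}
\begin{proof}
Introduce two arcs $(e,0)$ and $(e,1)$ for each row $e$, and one loop arc for each column. Let $S$ swap $(e,0)$ with $(e,1)$ and fix the loops, and let $(\Delta y)_e=y_{e,0}-y_{e,1}$. Then $\Delta^\dagger\Delta=I-S$ and $\Delta S=-\Delta$.

Define a matrix $Q$ from $\C^n$ to the arc space as follows. Place the first non-zero entry of row $e$ on the arc $(e,0)$, and minus the second, if there is one, on $(e,1)$, keeping each in its column. Place $\sqrt{1-H_{vv}}$ in column $v$ on the loop of $v$. The columns $q_v$ of $Q$ are unit vectors with disjoint supports $A_v$, and $B=\Delta Q$. Hence $Q^\dagger SQ=I-H$. The matrix
\[
C=(I-QQ^\dagger)SQ=SQ-Q(I-H)
\]
therefore satisfies
\begin{equation}
\label{C}
C^\dagger C=2H-H^2,\qquad\Delta C=-B(2I-H).
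\end{equation}

We now sparsify $I-QQ^\dagger$, one vertex at a time. For $y\in\C^{A_v}$ and each pair $\{a,b\}\subseteq A_v$, put $(K_vy)_{ab}=q_v(b)y_a-q_v(a)y_b$. Lagrange's identity gives $K_v^\dagger K_v=I-q_vq_v^\dagger$. So $K_v$ is empty if $|A_v|=1$, and otherwise satisfies Lemma~\ref{sample} with $\gamma=1$. Its rows can be sampled without listing them: draw $a$ with probability $|q_v(a)|^2$, and then $b\ne a$ uniformly. Let $K$ be the direct sum of the sampled matrices $\Sigma_vK_v$ and of the identity on the arcs outside all $A_v$. Then $K$ is simple, has $\tO(r)$ rows, and
\[
(1-\delta)(I-QQ^\dagger)\preceq K^\dagger K\preceq I-QQ^\dagger,\qquad K^+K=I-QQ^\dagger.
\]

The matrix $B'=KSQ$ is a graph factor. Indeed, each row of $SQ$ has at most one non-zero entry, and for $a\in A_v$ this entry, if present, has modulus $|q_v(a)|$. The two possible terms in the row $\{a,b\}$ of $K_vSQ$ thus both have modulus $|q_v(a)q_v(b)|$. If they fall in the same column, they merge into one entry.

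We have $K^+B'=C$ and $\frac\mu2I\preceq(1-\delta)C^\dagger C\preceq B'^\dagger B'\preceq C^\dagger C\preceq I$. Apply Proposition~\ref{rev} to $B'$, obtaining $B_*$ and $T$. Then $B_*^\dagger B_*\preceq C^\dagger C$ and $C=K^+TB_*$, with $\norm{K^+T}\le(1-\delta)^{-3/2}$. By \eqref{C}, the matrix $W=-\Delta K^+T/\sqrt2$ satisfies \eqref{step}. Since $\norm\Delta=\sqrt2$, we also have $\norm W\le(1-\delta)^{-3/2}$. Lemma~\ref{simple}, \ref{Q3} and \ref{Q1} give a cheap $\tO(1)$-encoding of $W$, and \ref{Q2} lowers its normalisation to $(1-\delta)^{-5/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{proj}]
We have $\diag(B^\dagger B)\preceq\norm B^2I$ and $B^\dagger B\preceq2\diag(B^\dagger B)$, so we can rescale to make $\frac12\le\norm B^2\le1$.

Suppose first that $B$ has full column rank, and put $\mu=1/2\kappa$, $\ell=\lceil\log_{4/3}(1/\mu)\rceil$ and $\delta=1/30\ell$. Starting from $B_0=B$, apply Lemma~\ref{square} $\ell$ times to obtain $B_1,\dots,B_\ell$ and $W_0,\dots,W_{\ell-1}$. Write $H_i=B_i^\dagger B_i$, $\lambda_i=\lambda_{\min}(H_i)$ and $\Pi_i=\Pi(B_i)=B_iH_i^{-1}B_i^\dagger$. By \eqref{step}, $H_{i+1}\preceq I$ and
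\[
\lambda_{i+1}\ge0.9\,\lambda_i(2-\lambda_i)\ge\min\{1/2,\ 4\lambda_i/3\}.
\]
So the lemma applies at each level with the same $\mu$, the total time is $\tO(m)$, and $\lambda_\ell\ge1/2$.

By \eqref{step}, $W_i\Pi_{i+1}W_i^\dagger=\frac12B_i(2I-H_i)H_{i+1}^{-1}(2I-H_i)B_i^\dagger$. If $H_{i+1}$ were exactly $2H_i-H_i^2$, this would equal $\Pi_i-\frac12B_iB_i^\dagger$, which is a form of the identity of \cite{PS}. The bounds in \eqref{step} therefore give
\begin{equation}
\label{rec}
\Pi_i-\tfrac12B_iB_i^\dagger\ \preceq\ W_i\Pi_{i+1}W_i^\dagger\ \preceq\ (1-\delta)^{-3}\big(\Pi_i-\tfrac12B_iB_i^\dagger\big).
\end{equation}
Define
\[
Y_\ell=2B_\ell B_\ell^\dagger,\qquad Y_i=\tfrac12B_iB_i^\dagger+W_iY_{i+1}W_i^\dagger.
\]
Then $\Pi_\ell\preceq Y_\ell\preceq2\Pi_\ell$. Induction with \eqref{rec} gives $\Pi_i\preceq Y_i\preceq2(1-\delta)^{-3(\ell-i)}\Pi_i$, and so
\[
\Pi(B)\preceq Y_0\preceq3\,\Pi(B).
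\]
Thus the polar factor of $Y_0$ is \emph{exactly} $\Pi(B)$, and the non-zero eigenvalues of $Y_0$ are at least one.

Unrolling the recursion expresses $Y_0$ as a combination of the $\ell+1$ matrices $(W_0\cdots W_{i-1}B_i)(W_0\cdots W_{i-1}B_i)^\dagger$, with coefficients at most $2$. Each $B_i$ is simple, so each of these matrices has a cheap encoding of normalisation at most $3(1-\delta)^{-5\ell}\le4$. Hence $Y_0$ has a cheap $O(\ell)$-encoding, and \ref{Q3} yields $\Pi(B)$.

For general $B$, append the rows of $\sqrt\zeta I$ with $\zeta=\epsilon/4\kappa$. The new factor has full column rank. The upper left block of its projector is $B(B^\dagger B+\zeta I)^{-1}B^\dagger$, which is within $\epsilon/2$ of $\Pi(B)$.
\end{proof}

\section{From the projector to linear systems and Hamiltonian simulation}
\label{sim}

A resolvent of $H$ appears as a block of a suitable projector, and the two remaining theorems follow by transforming resolvents. We may assume $H\ne0$, since otherwise there is nothing to preprocess. We scale $H$ to have Frobenius norm one, so that $\norm H,\norm M\le1$, and abbreviate $e_0(H)$ to $e_0$.

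\subsection{Resolvents are blocks of a projector}

We first rescale $H$ to be diagonally dominant, by the method of Ahmadinejad, Jambulapati, Saberi and Sidford \cite{AJSS}. We include the argument for the symmetric case that we need.

\begin{lemma}
\label{scale}
For $0<s\le1$, in time $m\poly\log(m/s)$ one can find $\sigma\in[e_0-s,e_0)$ and a positive vector $z$ such that $(M-\sigma)z\ge0$ entrywise and $\max_uz_u/\min_uz_u=O(\sqrt n/s)$.
\end{lemma}
\begin{proof}
We increase $\sigma$ while maintaining a nearly linear time solver for $M-\sigma$. Initially $\sigma=-3$, where Richardson iteration suffices. Put $g=e_0-\sigma$. Using the solver, find $z$ with $\norm{(M-\sigma)z-\mathbf1}_\infty\le1/2$, and find $\hat g\in[g/2,g]$ by the power method on $(M-\sigma)^{-1}$. This inverse is entrywise non-negative, so $z\ge0$. It follows that $4z_u\ge(M_{uu}-\sigma)z_u\ge1/2$, while $\norm z\le3\sqrt n/2g$. If $\hat g\le s/2$, we stop.

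Otherwise put $Z=\diag(z)$. The matrix $Z(M-\sigma)Z$ is symmetric and diagonally dominant, so \cite{ST14} provides a fresh nearly linear time solver for it, and hence for $M-\sigma$. Since $\frac12(M-\sigma)\preceq M-\sigma-\hat g/2\preceq M-\sigma$, preconditioned iteration gives a solver at the new shift $\sigma+\hat g/2$. Each round multiplies $g$ by a factor in $[1/2,3/4]$, and $g$ stays above $s/4$. So there are $O(\log(2/s))$ rounds.
\end{proof}

\begin{proposition}
\label{res}
Given $\sigma\le e_0$ and $E>0$, with $|\sigma|,E,1/E\le\Gamma^{O(1)}$, preprocessing in time $\tO(m)$ gives a cheap $1$-encoding of $R_E=E(H-\sigma+E)^{-1}$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{scale} with $s=\min\{1,\epsilon E/2\}$. The shift that it returns is at least $\sigma-s$, so its vector satisfies $(M-\sigma+s)z\ge0$. This says precisely that $Z(H-\sigma+s)Z$ is diagonally dominant, so it equals $B_0^\dagger B_0$ for a graph factor $B_0$. Put
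\[
B=\begin{pmatrix}B_0\\ \sqrt E\,Z\end{pmatrix}.
\]
Then $B^\dagger B=Z(H-\sigma+s+E)Z$ has condition number $\poly(n\Gamma/\epsilon)$. The lower right block of $\Pi(B)$ is
\[
EZ(B^\dagger B)^{-1}Z=E(H-\sigma+s+E)^{-1},
\]
which is within $\epsilon/2$ of $R_E$. Apply Theorem~\ref{proj}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{inv}]
Take $\sigma=0$, $E=\lambda$ and $\Gamma=2n\kappa$. Then $0\preceq R_\lambda\preceq I/2$ and $\lambda H^{-1}=R_\lambda(I-R_\lambda)^{-1}$. Use \ref{Q1} and \ref{Q3}.
\end{proof}

For a unit vector $b$, amplitude amplification now prepares the state proportional to $H^{-1}b$ with an expected $O(1/(\lambda\norm{H^{-1}b}))$ uses of this encoding and of the preparation of $b$. This factor is constant when $b$ has constant weight on eigenvalues $O(\lambda)$. For other $b$ it can be as large as $\kappa$. It is the optimal number of calls to a black box for $b$ in the general linear systems problem \cite{LowSu}.

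\subsection{Resolvents generate the low-energy dynamics}

Resolvents are also the route to matrix exponentials in the classical algorithm of \cite{OSV}. To handle several particles, we pass through heat kernels, which factorise. We use the following result of Sachdeva and Vishnoi \cite{SV}. For $\theta,\epsilon\in(0,1]$, there are $\poly\log(2/\theta\epsilon)$ explicit positive numbers $w_j,t_j$, with $t_j\le\poly(2/\theta\epsilon)$, such that
\begin{equation}
\label{sv}
\frac{1-\epsilon}x\le\sum_jw_je^{-t_jx}\le\frac{1+\epsilon}x\qquad(\theta\le x\le1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}]
After our rescaling $\norm H\ge n^{-1/2}$, so by enlarging $\Gamma$ we may assume $t\le\Gamma$. Use Lemma~\ref{scale} to find $\sigma\in[e_0-\Gamma^{-2},e_0)$. The table consists of the data for the resolvents $R_{E'}$ of Proposition~\ref{res}, for all powers of two $E'$ between $\Gamma^{-c}$ and $\Gamma^c$, each with error $\Gamma^{-c}$. Here $c$ is a large constant.

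Put $\Lambda=E+1/t$ and $\mathcal K=\sum_j(H-\sigma)^{(j)}$, so that $0\preceq\mathcal K\preceq4N$. Up to a known phase, our task is to evolve under $\mathcal K+V$. Since $\norm V\le E$ and $N(e_0-\sigma)\le1/t$, the eigenvalues of $\mathcal K+V$ on the target subspace lie in $[-\Lambda,\Lambda]$.

\emph{Heat kernels.} We first encode $e^{-s(H-\sigma)}$ for any $0\le s\le\Gamma^{c/2}$. If $s\le2\Gamma^{-c}$, the identity is accurate enough. Otherwise choose a stored $E'$ with $\tau=sE'\in[1,2]$. Then
\[
e^{-s(H-\sigma)}=f(R_{E'}),\qquad f(x)=e^{\tau-\tau/|x|},\quad f(0)=0.
\]
The function $f$ is real, even and bounded by one on $[-1,1]$. It is also regular, because Cauchy's estimate on the disc of radius $x/2$ about $x>0$ gives
\[
|f^{(k)}(x)|\le e^2\,k!\,(2/x)^ke^{-2/(3x)}\le e^2\,3^k(k!)^2.
\]
So \ref{Q4} gives a cheap $1$-encoding. Its $N$-fold tensor power is a $1$-encoding of $e^{-s\mathcal K}$ of cost $\tO(N)$.

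\emph{The free resolvent.} Apply \eqref{sv} to the matrix $(\mathcal K+4\Lambda)/(4N+4\Lambda)$, with $\theta=\Lambda/(N+\Lambda)\ge1/(1+\Gamma^2)$. This gives
\[
\mathcal R_0:=4\Lambda(\mathcal K+4\Lambda)^{-1}\approx\sum_j\theta w_je^{-t_j\theta}\,e^{-t_j\mathcal K/(4N+4\Lambda)}.
\]
By \eqref{sv} at $x=\theta$, the positive coefficients sum to at most $2$. For $c$ large enough, all the times are at most $\Gamma^{c/2}$. Hence $\mathcal R_0$ has a $2$-encoding of cost $\tO(N)$.

\emph{The interacting resolvent.} We have
\[
\mathcal R:=4\Lambda(\mathcal K+V+4\Lambda)^{-1}=\big(I+\mathcal R_0V/4\Lambda\big)^{-1}\mathcal R_0.
\]
The matrix in brackets has a $\frac32$-encoding, and its singular values are at least $\frac34$. By \ref{Q3} and \ref{Q1}, $\mathcal R$ has a $\frac{16}3$-encoding of cost $\tO(N)$ that makes $\tO(1)$ calls to $V$.

\emph{Time evolution.} An eigenvalue $\xi\in[-\Lambda,\Lambda]$ of $\mathcal K+V$ corresponds to an eigenvalue $x\in[\frac3{20},\frac14]$ of $\frac3{16}\mathcal R$, with $\xi/\Lambda=\frac3{4x}-4$. Fix a real regular function $g$ equal to $\frac3{4x}-4$ on this interval, and put $k=\lceil t\Lambda\rceil$. The unitary
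\[
U=\exp\Big(-i\,\frac{t\Lambda}k\,g\big(\tfrac3{16}\mathcal R\big)\Big)
\]
agrees with $e^{-it(\mathcal K+V)/k}$ on the target subspace, which it preserves. Since $t\Lambda/k\le1$, it is a regular function of $\frac3{16}\mathcal R$, and \ref{Q4} gives a $4$-encoding of it. A unitary is its own polar factor, so \ref{Q3} turns this into a $1$-encoding. A $1$-encoding of a unitary with error $\epsilon'$ implements it, and restores the ancillas, to within $O(\sqrt{\epsilon'})$. We apply it $k\le2+tE$ times.
\end{proof}

\subsection{Linear preprocessing is necessary}

\begin{proposition}
\label{lower}
There are $3$-sparse diagonally dominant $n\times n$ matrices for which a $1$-encoding of $E(H+E)^{-1}$, with $E=n^{-2}$ and error $1/10$, requires $\Omega(n)$ queries to $H$, counting the preprocessing and the circuit together. This holds even if the preprocessing is quantum.
\end{proposition}
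\begin{proof}
Let $n$ be even, and let $H$ be $2I$ minus the adjacency matrix of an $n$-cycle with signed edges. The edges among the first $n/2$ vertices are positive, and the other signs are unknown. Let $\psi$ be the uniform state on these $n/2$ vertices. If the product of the signs is $+1$, then $\psi$ has squared overlap $1/2$ with the kernel of $H$, so $\psi^\dagger E(H+E)^{-1}\psi\ge1/2$. Otherwise $\lambda_{\min}(H)=4\sin^2(\pi/2n)\ge4/n^2$, and this quantity is at most $1/5$. A constant number of Hadamard tests therefore computes the parity of the unknown signs, which needs $\Omega(n)$ quantum queries \cite{BBCMW}.
\end{proof}

\section{Preprocessing dense Laplacians in sublinear time}
\label{dense}

For dense graphs, we can avoid reading the whole input. Apers and de Wolf \cite{AdW} find a $(1\pm\epsilon)$-spectral sparsifier with $\tO(n/\epsilon^2)$ edges in quantum time $\tO(\sqrt{mn}/\epsilon)$, given adjacency-list access to a graph with non-negative weights. We use their algorithm only at constant accuracy, and let the circuit query the graph to restore the missing edges. A different trade-off between preprocessing and later queries, for sampling spanning trees, appears in \cite{HTS}.

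\begin{thm}
\label{trade}
Let $L$ be the Laplacian of a graph with $n$ vertices, $m\ge n$ edges and weights in $[1,\Gamma]$, given by an oracle for its degrees and sorted adjacency lists. Let $1\le q\le\sqrt{m/n}$. A quantum algorithm running in time $\tO(m/q)$ computes a table with which Theorem~\ref{main} holds for $H=L$ at cost $\tO(qN(1+tE))$, oracle calls included.
\end{thm}

For $N=1$, the choice $q=\max\{1,\sqrt{m/(n+tE)}\}$ gives total time $\tO(\sqrt{m(n+tE)}+tE)$. This is $\tO(n^{3/2})$ on every graph whenever $tE\le n$.

\begin{proof}
As $e_0(L)=0$ and $1\le\norm L\le2n\Gamma$, the proof of Theorem~\ref{main} applies with $\sigma=0$ after dividing $L$ by $2n\Gamma$. It needs only $1$-encodings of $E(L+E)^{-1}$ at $\tO(1)$ energies, which we provide at cost $\tO(q)$.

Let $B$ be the weighted incidence matrix. We will find an explicit graph factor $\hat B$ with $\tO(m/q^2)$ rows, and an $\tO(q)$-encoding of a matrix $T$ of cost $\tO(1)$, such that
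\begin{equation}
\label{top}
T\hat B=B,\qquad\hat B^\dagger\hat B\preceq O(\log m)\,L.
\end{equation}
This suffices. Append $\sqrt EI$ to both factors to form $B_E$ and $\hat B_E$, and apply Theorem~\ref{proj} to $\hat B_E$. The matrix $X=(T\oplus I)\Pi(\hat B_E)$ satisfies $XX^\dagger=B_E(\hat B_E^\dagger\hat B_E)^{-1}B_E^\dagger$. So it has the same range as $B_E$, and its non-zero singular values are $\Omega(1/\sqrt{\log m})$. By \ref{Q3}, its polar factor $P$ has a $1$-encoding of cost $\tO(q)$. The resolvent is the lower right block of $PP^\dagger=\Pi(B_E)$. Computing the angles takes time $\tO(q^3)\le\tO(m/q)$, since $m\le n^2$.

To obtain \eqref{top}, treat each weight class $[w,2w)$ separately, in rounds. Let $G'$ be the unweighted graph formed by the $m'$ edges of the class that remain. By \cite{AdW}, in time $\tO(\sqrt{mn})$ we find a $(1\pm0.1)$-sparsifier of $G'$ with at most $r$ edges, where $n\le r=\tO(n)$. (If $m<100n$, we read $G'$ in full.) Its total weight is $\omega\le1.1m'$. Round its weights down to multiples of $\omega/100r$, which loses weight at most $\omega/100$. View the result as a multigraph with at most $100r$ edges of equal weight, and let $\hat d_u$ be its weighted degrees.

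Subdivide every edge and apply the expander decomposition, with $1/\phi=\tO(1)$. This partitions the original vertices so that the cut edges have weight at most $\omega/100$. Let $B_{\rm in}$ be the weighted incidence matrix of the uncut edges. Put $\hat D=\diag(\hat d)$ and $K=B_{\rm in}\hat D^{-1/2}$, omitting vertices with $\hat d_u=0$. Then $K$ is simple, its kernel is spanned by the vectors $\hat D^{1/2}\mathbf1_U$ for the parts $U$, and its non-zero singular values are $\Omega(\phi)$. To see this, apply Cheeger's inequality in each subdivided part, giving each midpoint the mean value of its neighbours in that part.

Call $u$ \emph{thin} if $\hat d_u<\deg(u)/q^2$, where $\deg(u)$ is the length of its original adjacency list. Defer to the next round the edges of $G'$ that cross the partition or touch a thin vertex. The sparsifier approximates cuts and degrees, so the number of deferred edges is at most
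\[
\frac1{0.9}\left(\frac{2\omega}{100}+\frac{2m}{q^2}+\frac{2\omega}{100}\right)\le\frac{m'}{20}+\frac{3m}{q^2}.
\]
Whether an edge is deferred can be tested in time $\tO(1)$ from the stored partitions and degrees.

Let $B''$ consist of the rows of $B$ for the edges of $G'$ that are not deferred, and put $A=w^{-1/2}B''\hat D^{-1/2}$. These edges lie inside parts, so $A$ vanishes on $\ker K$. Hence
\[
B''=AK^+\big(\sqrt w\,B_{\rm in}\big).
\]
We include the rows $\sqrt w\,B_{\rm in}$ in $\hat B$, and the block $AK^+$ in $T$. The entries of $A$ satisfy $|A_{eu}|^2\le2q^2/\deg(u)$, which gives a cheap $2q$-encoding as follows. From $\ket u$, prepare the uniform superposition over its neighbours $v$, erasing the list position by binary search. Rotate a flag to amplitude $A_{eu}\sqrt{\deg(u)}/(\sqrt2q)$, where $e=\{u,v\}$. Rewrite $(u,v)$ as $e$ together with an orientation bit, and project that bit onto the uniform superposition. The matrix $K^+$ is encoded by \ref{Q3}.

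After $O(\log m)$ rounds, at most $4m/q^2$ edges of the class remain. Grover search lists them in time $\tO(m/q)$. We include their rows in $\hat B$ unchanged, with an identity block in $T$. Each round adds to $\hat B^\dagger\hat B$ at most $1.1$ times the Laplacian of the class, and $T$ is a sum of $\tO(1)$ blocks. This proves \eqref{top}.
\end{proof}

\section{Discussion}
\label{disc}

The results above support the proposal of \cite{SH}, with the sparsifiers serving to remove the high energy scales of a Hamiltonian. For example, consider particles in a magnetic field, discretised on a graph with a diagonally dominant single-particle Hamiltonian. Refining the mesh increases $\norm H$. As long as the energy and the normalisation of the interaction stay fixed, refinement affects the quantum cost only through logarithms, whatever the geometry and the contrast of the coefficients.

The one-time cost deserves comment. For one particle and one input, $\tO(m)$ time already suffices to solve a Laplacian system classically. The gain arises when the table is reused, when $tE$ is large, when the input is a quantum state, or when there are many particles. In the last case the preprocessing is nearly linear in the size of the single-particle problem, while the evolution takes place in dimension $n^N$.

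There are four limitations. The single-particle matrix must be small enough to preprocess. The quantum costs assume quantum random access memory. The classical time is counted in exact arithmetic, and we have not analysed its bit complexity. Finally, the powers of the logarithms are large, and we have not tried to optimise them.

\subsection*{Open problems}

For a general Hermitian matrix, $e_0(H)$ may lie far below the true ground energy, and Theorem~\ref{main} then charges for the difference. The main open question is whether nearly linear preprocessing suffices for every sparse positive semidefinite matrix. Our proof needs reversible sparsifiers for a class of factors that is closed under squaring, and we do not know of one for rows with three entries. It would also be useful to prepare the electrical flow between any two given vertices at polylogarithmic cost. Theorem~\ref{proj} does so only when one can prepare some flow between them whose energy is within a polylogarithmic factor of the optimum.

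\end{document}
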